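\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\f}{\tilde{f}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Convergence Proof for Stochastic MISO\\ by Reduction to a Single SGD Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic MISO algorithm of Bietti and Mairal minimizes a strongly convex finite sum of expectations at a rate $O(1/t)$, with a noise term that does not involve the variance between examples. Its analysis combines one recursion for the iterate with another for the table of stored vectors. In this paper, we give a proof that needs neither. We write the Lyapunov function as the average of a single quadratic over the table. One expansion of this quadratic yields the contraction and eliminates the table, without using convexity or smoothness. What remains is one step of plain stochastic gradient descent (SGD). We recover the theorem with its original step-sizes and constants, and the same argument covers iterate averaging, composite objectives and non-uniform sampling.
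\end{abstract}

\section{Introduction}
\label{sec:intro}

When each of $n$ training examples is randomly perturbed before use, as in data augmentation, empirical risk minimization takes the form
\begin{equation}
\label{eq:objective}
\min_{x\in\R^p}\Big\{F(x):=f(x)+h(x)\Big\},\qquad f:=\frac1n\sum_{i=1}^n f_i,\qquad f_i(x):=\E_\rho[\f_i(x,\rho)],
\end{equation}
where $\rho$ is the perturbation and $h$ is a convex penalty. A stochastic gradient for~\eqref{eq:objective} has two sources of noise, the index~$i$ and the perturbation~$\rho$. Bietti and Mairal~\cite{bm} introduced \emph{stochastic MISO} (S-MISO), which stores one vector per example. Their main result~\cite[Theorem~2]{bm} is an $O(1/t)$ bound whose noise term involves only the second source.

Their proof follows the usual pattern for variance reduction. It derives a recursion for the error of the table and a recursion for the error of the iterate. Both rely on strong convexity, and both contain the second moment of the update direction. The two are then added, with a weight chosen so that the unwanted terms have the right sign.

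The purpose of this paper is to show that the table can be removed \emph{before} any estimate on the objective is made. For a suitable quadratic~$\phi$, the Lyapunov function is the average of $\phi$ over the table. In expectation, an iteration does at least as well as mixing this average with the value of $\phi$ at the incoming vector. That value does not depend on the individual entries of the table, and it measures the progress of one SGD step. The step-size condition and the noise constant of~\cite{bm} turn out to be those of SGD, after a change of variable.

\paragraph{Related work.}
We know of no proof of the theorem other than the original one. It extends Shalev-Shwartz's analysis of SDCA without duality~\cite{ss}, and these two papers are the closest to ours. Separate estimates for the table and the iterate also underlie later analyses of dual-free SDCA~\cite{cr} and of MISO~\cite{qsmr} with exact gradients, as well as the general framework of~\cite{ghr}. Other approaches to exact gradients use matrix inequalities~\cite{hsr} or, for SAG and SAGA, bounds on delays~\cite{zhm}. Perturbations are treated in~\cite{zk} with different algorithms, and in~\cite{km} with estimate sequences. The latter work covers variants of MISO, under a bound on the noise at every point rather than at the optimum only.

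Several of our ingredients are borrowed. The Lyapunov function, which is part of the statement, comes from~\cite{bm,ss}. Letting the curvature of a separable term absorb that of a coupling term is the mechanism of SDCA~\cite{ssz}. The SGD step that we reach is that of the idealized method called SGD-star in~\cite{ghr}. Its second-moment bound and the final induction are standard for SGD~\cite{bcn,nsw} and are also used in~\cite{bm}; we prove both. Our contribution is the representation by~$\phi$ and the resulting reduction, which we have not found in earlier work.

\paragraph{Paper organization.}
Section~\ref{sec:algorithm} recalls the algorithm, and Section~\ref{sec:analysis} states the results and describes the reduction. Appendix~\ref{sec:extension} states the composite version. The complete proof of the main theorem is in Appendices~\ref{sub:prop} and~\ref{sub:thm}.

\section{The S-MISO Algorithm for Smooth Objectives}
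\label{sec:algorithm}

We first take $h=0$ and work under the assumptions of~\cite{bm}:
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=6mm]
\item (A1) \textbf{strong convexity of the average}: $f$ is $\mu$-strongly convex, with minimizer $x^*$;
\item (A2) \textbf{smooth convex samples}: every $\f_i(\cdot,\rho)$ is convex and has an $L$-Lipschitz gradient.
\end{itemize}
Convexity of the samples is implicit in~\cite{bm}, where it is used in the proof of Lemma~B.1. The theorem is false without it (see Appendix~\ref{sec:complements}). We write $\kappa:=L/\mu\ge1$ and measure the noise at the optimum by
\[
\sigma_i^2:=\E_\rho\|\nabla\f_i(x^*,\rho)-\nabla f_i(x^*)\|^2,\qquad \sigma_p^2:=\frac1n\sum_{i=1}^n\sigma_i^2.
\]
As usual, these variances are finite and $\nabla f_i=\E_\rho[\nabla\f_i(\cdot,\rho)]$. The method is given in Algorithm~\ref{alg:smiso}, where all draws are independent and the step-sizes are deterministic.

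\begin{algorithm}[tb]
\caption{S-MISO~\cite{bm}}
\label{alg:smiso}
\begin{algorithmic}
\STATE \textbf{Input:} positive step-sizes $(\alpha_t)_{t\ge1}$ and a table $(z_j^0)_{j=1,\dots,n}$ with average $x_0$.
\FOR{$t=1,2,\dots$}
\STATE Draw a uniform index $i=i_t$ and a perturbation $\rho_t$. Keep $z_j^t=z_j^{t-1}$ for $j\ne i$, and set
\begin{equation}
\label{eq:update}
z_i^t=z_i^{t-1}+\alpha_t\Big(x_{t-1}-\frac1\mu\nabla\f_i(x_{t-1},\rho_t)-z_i^{t-1}\Big),\qquad x_t=\frac1n\sum_{j=1}^n z_j^t.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The only result that we quote in the proof of the main theorem is a textbook inequality~\cite[Theorem~2.1.5]{nesterov}: if $\psi$ is convex and has an $L$-Lipschitz gradient, then for all $x,y$,
\begin{equation}
\label{eq:textbook}
\|\nabla\psi(x)-\nabla\psi(y)\|^2\le 2L\big(\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}\big).
\end{equation}

\section{Convergence Analysis by Reduction to SGD}
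\label{sec:analysis}

Let $z_j^*:=x^*-\frac1\mu\nabla f_j(x^*)$, $\eta_t:=\alpha_t/n$ and $\Delta_t:=(F(x_t)-F(x^*))/\mu\geq 0$. The Lyapunov function of~\cite{bm} is
\[
C_t:=\frac12\|x_t-x^*\|^2+\frac{\eta_t}{n}\sum_{j=1}^n\|z_j^t-z_j^*\|^2,
\]
where $\alpha_0$, which enters only $C_0$, may be any number with $\alpha_0\ge\alpha_1$. Both convergence theorems follow from the next bound, which contains~\cite[Proposition~1]{bm}. The proofs are in Appendix~\ref{sec:proofs}.

\begin{proposition}[One-step bound]
\label{prop:step}
If $(\alpha_t)_{t\ge1}$ is non-increasing and $\alpha_1\le1/2$, then for all $t\ge1$,
\begin{equation}
\label{eq:step}
\E[C_t]\le(1-\eta_t)\E[C_{t-1}]+\frac{2\eta_t^2\sigma_p^2}{\mu^2}-\eta_t\big(1-2(2\kappa-1)\eta_t\big)\E[\Delta_{t-1}].
\end{equation}
\end{proposition}

\begin{theorem}[Main theorem; Theorem~2 of~\cite{bm}]
\label{thm:main}
Take $\alpha_t=\frac{2n}{\gamma+t}$, where $\gamma\ge0$ is such that $\alpha_1\le\min\big\{\frac12,\frac{n}{2(2\kappa-1)}\big\}$. Then, for all $t\ge0$,
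\[
\E[C_t]\le\frac{\nu}{\gamma+t+1},\qquad \nu:=\max\Big\{\frac{8\sigma_p^2}{\mu^2},\,(\gamma+1)C_0\Big\}.
\]
\end{theorem}

\paragraph{Eliminating the table.}
Fix an iteration $t$, and drop this index from $\alpha_t,\eta_t,i_t,\rho_t$. Let $\E_t$ be the expectation over $(i,\rho)$ given the past, and set
\begin{equation}
\label{eq:notation}
x:=x_{t-1},\qquad e:=x-x^*,\qquad u_j:=z_j^{t-1}-z_j^*,\qquad g:=\frac1\mu\big(\nabla\f_i(x,\rho)-\nabla f_i(x^*)\big).
\end{equation}
In these variables, the update moves $u_i$ a fraction $\alpha$ of the way to $e-g$. We hold $e$ fixed and consider the quadratic
\begin{equation}
\label{eq:phi}
\phi(u):=\eta\|u\|^2+\ip{e}{u}-\tfrac12\|e\|^2.
\end{equation}
Its average over $u_1,\dots,u_n$ is the Lyapunov function before the update, taken with the current weight~$\eta$. Expanding the squares shows that the update adds at most $\eta(\phi(e-g)-\phi(u_i))$ to it when $\alpha\le1/2$. Since $i$ is uniform,
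\begin{equation}
\label{eq:reduction}
\E_t[C_t]\le(1-\eta)\,C_{t-1}+\eta\,\E_t[\phi(e-g)].
\end{equation}
The only property of the objective used so far is $\nabla f(x^*)=0$.

\paragraph{The remaining SGD step.}
With $\tau:=2\eta/(1+2\eta)$, completing the square gives
\begin{equation}
\label{eq:sgd}
\phi(e-g)=\frac{\eta}{\tau^2}\Big(\|e-\tau g\|^2-(1-\tau)\|e\|^2\Big).
\end{equation}
Here $e-\tau g$ is the error after one SGD step of size $\tau/\mu$ on the functions $\f_i(\cdot,\rho)-\ip{\nabla f_i(x^*)}{\cdot}$. Their mean is $f$, and their gradient variance at $x^*$ is $\sigma_p^2$. For $\tau/\mu\le1/(2L)$, the classical SGD estimate bounds the expectation of the bracket by $2\tau^2\sigma_p^2/\mu^2$, which gives exactly the noise term of~\eqref{eq:step}. Moreover,
\[
\frac\tau\mu\le\frac1{2L}\quad\Longleftrightarrow\quad\alpha\le\frac{n}{2(2\kappa-1)},
\]
which explains the condition of Theorem~\ref{thm:main}. In Appendix~\ref{sub:prop} we bound $\E_t[\phi(e-g)]$ directly, so no result on SGD has to be quoted.

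\paragraph{Iterate averaging.}
Keeping the last term of~\eqref{eq:step} gives the bound on function values.

\begin{theorem}[Averaged iterates; Theorem~3 of~\cite{bm}]
\label{thm:avg}
Take $\alpha_t=\frac{2n}{\gamma+t}$, where $\gamma\ge1$ is such that $\alpha_1\le\min\big\{\frac12,\frac{n}{4(2\kappa-1)}\big\}$. For $T\ge1$, let $\bar x_T$ be the average of $x_0,\dots,x_{T-1}$ in which $x_t$ has weight proportional to $\gamma+t$. Then
\[
\E[f(\bar x_T)-f(x^*)]\le\frac{2\mu\gamma(\gamma-1)C_0}{T(2\gamma+T-1)}+\frac{16\sigma_p^2}{\mu(2\gamma+T-1)}.
\]
\end{theorem}

\appendix

\section{Composite Objectives and Non-Uniform Sampling}
\label{sec:extension}

Now let $h$ be proper, closed and convex. The point $x^*$ denotes the minimizer of $F$, also in the definitions of $z_j^*$ and $\sigma_j$. Following~\cite[Appendix~A]{bm}, we assume:
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=6mm]
\item (A3) \textbf{strongly convex samples}: every $\f_i(\cdot,\rho)$ is $\mu$-strongly convex;
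\item (A4) \textbf{individual smoothness}: every $\f_i(\cdot,\rho)$ has an $L_i$-Lipschitz gradient.
\end{itemize}
The index $i$ is drawn with probability $q_i>0$, and we write
\[
w_i:=\frac1{nq_i},\qquad L_q:=\max_i w_i(L_i-\mu),\qquad \sigma_q^2:=\frac1n\sum_{i=1}^n w_i\sigma_i^2.
\]
The algorithm uses the step $\alpha_tw_i$ in~\eqref{eq:update}. With $\bar z_t$ the average of the table, its iterate is
\[
x_t=\prox_{h/\mu}(\bar z_t):=\arg\min_y\big\{\tfrac12\|y-\bar z_t\|^2+h(y)/\mu\big\}.
\]

\paragraph{Lyapunov function and convergence analysis.}
The proof in~\cite{bm} relies on approximate lower models of $F$, on an auxiliary sequence of random functions that dominates them, and on~\cite[Lemma~D.4]{lmh}. We need none of these, and instead subtract one more constant from~$\phi$. Define
\begin{gather*}
H(a):=\frac1\mu\big(h(x^*+a)-h(x^*)+\ip{\nabla f(x^*)}{a}\big),\\
\ell(a,u):=\ip{a}{u}-\tfrac12\|a\|^2-H(a),\qquad B(u):=\max_a\ell(a,u).
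\end{gather*}
We have $H(0)=0$, and $H\ge0$ because $-\nabla f(x^*)\in\partial h(x^*)$. The conjugate function $B$ is the usual potential of dual averaging~\cite{da}. We use
\[
V_t:=B\Big(\frac1n\sum_{j=1}^n(z_j^t-z_j^*)\Big)+\frac{\eta_t}{n}\sum_{j=1}^n w_j\|z_j^t-z_j^*\|^2,
\]
which equals $C_t$ when $h=0$ and the sampling is uniform.

\begin{proposition}[One-step bound, composite case]
\label{prop:composite}
For any initial table, $V_t\ge\frac12\|x_t-x^*\|^2$. If $(\alpha_t)_{t\geq1}$ is non-increasing and $\alpha_1\le\frac n2\min_iq_i$, then for all $t\geq 1$,
\[
\E[V_t]\le(1-\eta_t)\E[V_{t-1}]+\frac{2\eta_t^2\sigma_q^2}{\mu^2}-\eta_t\Big(1-\frac{4L_q\eta_t}{\mu}\Big)\E[\Delta_{t-1}].
\]
\end{proposition}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:avg} then apply unchanged, with $(V_t,\sigma_q,F)$ in place of $(C_t,\sigma_p,f)$. Besides $\alpha_1\le\frac n2\min_iq_i$, they require $4L_q\alpha_1\le n\mu$ and $8L_q\alpha_1\le n\mu$, respectively. These are the conditions of~\cite{bm}. Appendix~\ref{sub:models} also recovers the statements of~\cite{bm} about its own, larger, Lyapunov function.

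\section{Proofs for Smooth Objectives (Section~\ref{sec:analysis})}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:step} (One-step bound)}
\label{sub:prop}

\begin{proof}
We use the notation~\eqref{eq:notation} and the quadratic $\phi(u)=\eta\|u\|^2+\ip eu-\frac12\|e\|^2$.

\emph{Eliminating the table.} Since $\nabla f(x^*)=0$, the $u_j$ have average $e$. Therefore
\[
\bar\phi:=\frac1n\sum_{j=1}^n\phi(u_j)=\frac12\|e\|^2+\frac\eta n\sum_{j=1}^n\|u_j\|^2\le C_{t-1}.
\]
With $v:=e-g-u_i$, the update adds $\alpha v$ to $u_i$ and $\eta v$ to $e$. As $\alpha\le\frac12$,
\begin{equation}
\label{eq:expand}
\frac{C_t-\bar\phi}{\eta}=\ip{e+2\eta u_i}{v}+\big(\tfrac12+\alpha\big)\eta\|v\|^2\le\phi(u_i+v)-\phi(u_i).
\end{equation}
Now $u_i+v=e-g$ and $\E_t[\phi(u_i)]=\bar\phi$, so $\E_t[C_t]\le(1-\eta)\bar\phi+\eta\,\E_t[\phi(e-g)]$. This proves~\eqref{eq:reduction}.

\emph{The SGD step.} Since $\E_t[g]=\nabla f(x)/\mu$, strong convexity gives $\E_t\ip eg-\frac12\|e\|^2\ge\Delta_{t-1}$. By~\eqref{eq:textbook} and $\E_t[\nabla\f_i(x^*,\rho)]=0$,
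\[
\E_t\|g\|^2\le\frac2{\mu^2}\E_t\|\nabla\f_i(x,\rho)-\nabla\f_i(x^*,\rho)\|^2+\frac{2\sigma_p^2}{\mu^2}\le4\kappa\Delta_{t-1}+\frac{2\sigma_p^2}{\mu^2}.
\]
Hence
\begin{equation}
\label{eq:incoming}
\begin{aligned}
\E_t[\phi(e-g)]&=\eta\,\E_t\|g\|^2-(1+2\eta)\big(\E_t\ip eg-\tfrac12\|e\|^2\big)\\
&\le\frac{2\eta\sigma_p^2}{\mu^2}-(1+2\eta-4\kappa\eta)\Delta_{t-1}.
\end{aligned}
\end{equation}
Insert this in~\eqref{eq:reduction} and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Main theorem)}
\label{sub:thm}

\begin{proof}
The case $t=0$ holds by the choice of $\nu$. For $t\ge1$, let $s:=\gamma+t$, so that $\eta_t=2/s\le1$. The last term of~\eqref{eq:step} can be dropped by the condition on $\alpha_1$, and $8\sigma_p^2/\mu^2\le\nu$. By induction,
\[
\E[C_t]\le\Big(1-\frac2s\Big)\frac\nu s+\frac\nu{s^2}=\frac{(s-1)\nu}{s^2}\le\frac\nu{s+1}.\qedhere
\]
\end{proof}

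\subsection{Proof of Theorem~\ref{thm:avg} (Averaged iterates)}

\begin{proof}
We telescope as in~\cite{bm,lsb}. Here $1-2(2\kappa-1)\eta_t\ge\frac12$. Multiplying~\eqref{eq:step} by $s(s-1)$, where $s=\gamma+t$, gives
\[
(s-1)\E[\Delta_{t-1}]\le(s-1)(s-2)\E[C_{t-1}]-s(s-1)\E[C_t]+\frac{8\sigma_p^2}{\mu^2}.
\]
Summing over $t=1,\dots,T$ yields $\sum_{t=0}^{T-1}(\gamma+t)\E[\Delta_t]\le\gamma(\gamma-1)C_0+8T\sigma_p^2/\mu^2$. The weights add up to $T(2\gamma+T-1)/2$, and the claim follows from the convexity of $f$.
\end{proof}

\section{Proofs for Composite Objectives (Appendix~\ref{sec:extension})}

\subsection{Proof of Proposition~\ref{prop:composite} (One-step bound, composite case)}

\begin{proof}
Keep the notation~\eqref{eq:notation}, and let $\bar u$ be the average of the $u_j$. Up to a constant, $\ell(y-x^*,\bar u)$ equals $-\frac12\|y-\bar z_{t-1}\|^2-h(y)/\mu$. Thus $\ell(\cdot,\bar u)$ is $1$-strongly concave with maximizer $e$, and
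\[
\ell(a,\bar u)\le B(\bar u)-\tfrac12\|a-e\|^2\quad\text{for all }a.
\]
Taking $a=0$ gives $B(\bar u)\ge\frac12\|e\|^2$, which proves the first claim. Adding $\ip ad$ to both sides and maximizing over $a$ gives
\begin{equation}
\label{eq:smoothB}
B(\bar u+d)\le B(\bar u)+\ip ed+\tfrac12\|d\|^2\quad\text{for all }d.
\end{equation}

\emph{Eliminating the table.} Let $\phi_j(u):=\eta w_j\|u\|^2+\ell(e,u)$. Since $\ell(e,\cdot)$ is affine,
\[
\bar\phi:=\frac1n\sum_{j=1}^n\phi_j(u_j)=B(\bar u)+\frac\eta n\sum_{j=1}^nw_j\|u_j\|^2\le V_{t-1}.
\]
With $v:=e-g-u_i$, the update adds $\alpha w_iv$ to $u_i$ and $\eta w_iv$ to $\bar u$. By~\eqref{eq:smoothB} and $\alpha w_i\le\frac12$,
\[
\frac{V_t-\bar\phi}{\eta w_i}\le\ip{e+2\eta w_iu_i}{v}+\big(\tfrac12+\alpha w_i\big)\eta w_i\|v\|^2\le\phi_i(e-g)-\phi_i(u_i).
\]
The weight $w_i$ turns an expectation over $i$ into a uniform average, so
\[
\E_t[V_t]\le(1-\eta)V_{t-1}+\eta\,\E_t[w_i\ell(e,e-g)]+\eta^2\,\E_t[w_i^2\|e-g\|^2].
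\]

\emph{The remaining terms.} Let $S:=\frac1\mu\big(f(x^*)-f(x)+\ip{\nabla f(x)}{e}\big)-\frac12\|e\|^2$, which is non-negative by strong convexity. Then
\[
\E_t[w_i\ell(e,e-g)]=\tfrac12\|e\|^2-\tfrac1\mu\ip{e}{\nabla f(x)-\nabla f(x^*)}-H(e)=-\Delta_{t-1}-S.
\]
Next, $\psi:=\f_i(\cdot,\rho)-\frac\mu2\|\cdot\|^2$ is convex and has an $(L_i-\mu)$-Lipschitz gradient, and
\[
\mu(g-e)=\big(\nabla\psi(x)-\nabla\psi(x^*)\big)+\big(\nabla\f_i(x^*,\rho)-\nabla f_i(x^*)\big).
\]
We apply~\eqref{eq:textbook} to $\psi$. Its bracket can only increase when $\psi$ is replaced by $\f_i(\cdot,\rho)$, so
\begin{align*}
\mu^2\,\E_t[w_i^2\|e-g\|^2]&\le\frac4n\sum_{j=1}^nw_j(L_j-\mu)\big(f_j(x)-f_j(x^*)-\ip{\nabla f_j(x^*)}{e}\big)+2\sigma_q^2\\
&\le4L_q\mu\big(\Delta_{t-1}-H(e)\big)+2\sigma_q^2.
\end{align*}
Since $H\ge0$, we obtain
\begin{equation}
\label{eq:withS}
\E_t[V_t]\le(1-\eta)V_{t-1}+\frac{2\eta^2\sigma_q^2}{\mu^2}-\eta\Big(1-\frac{4L_q\eta}{\mu}\Big)\Delta_{t-1}-\eta S.
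\end{equation}
Drop the last term and take expectations.
\end{proof}

\subsection{Recovering the statements on lower models}
\label{sub:models}

This subsection serves only for comparison with~\cite{bm}. That paper keeps quadratics $d_j^t(y)=c_j^t+\frac\mu2\|y-z_j^t\|^2$, initialized so that $\E[d_j^0(x^*)]\le f_j(x^*)$. The selected one is updated by
\[
d_i^t(y)=(1-\alpha w_i)d_i^{t-1}(y)+\alpha w_i\Big(\f_i(x,\rho)+\ip{\nabla\f_i(x,\rho)}{y-x}+\frac\mu2\|y-x\|^2\Big).
\]
With $D_t:=\frac1n\sum_jd_j^t+h$, its Lyapunov function is
\[
C_t^q:=F(x^*)-D_t(x_t)+\frac{\mu\eta_t}{n}\sum_{j=1}^nw_j\|z_j^t-z_j^*\|^2.
\]
The first term of $V_t$ equals $(D_t(x^*)-D_t(x_t))/\mu$. Hence $C_t^q=\mu V_t+R_t$, where $R_t:=F(x^*)-D_t(x^*)$. Evaluating the update at $y=x^*$ gives
\[
\E_t[R_t]=(1-\eta)R_{t-1}+\eta\mu S.
\]
Add this to $\mu$ times~\eqref{eq:withS}. When $4L_q\alpha_1\le n\mu$, we get $\E[C_t^q]\le(1-\eta_t)\E[C_{t-1}^q]+2\eta_t^2\sigma_q^2/\mu$, which is~\cite[Proposition~5]{bm}. Also, $\E[R_0]\ge0$ and $S\ge0$ imply $\E[R_t]\ge0$. It follows that $\mu\E[V_t]\le\E[C_t^q]$ and that $\frac\mu2\E\|x_t-x^*\|^2\le\E[F(x^*)-D_t(x_t)]$, which is~\cite[Lemma~4]{bm}.

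\section{Remarks on the Assumptions}
\label{sec:complements}

We return to the setting of Section~\ref{sec:algorithm}.

\paragraph{Step-sizes above $1/2$.}
The condition $\alpha\le1/2$ comes only from the weight of the table in $C_t$. For $\alpha_t<1$, replace the weight $\eta_t$ by $\lambda_t:=\eta_t/(2(1-\alpha_t))$ in both $C_t$ and~\eqref{eq:phi}, with $\lambda_0:=\lambda_1$, and call the new Lyapunov function $P_t$. Since $\eta/2+\lambda\alpha=\lambda$, inequality~\eqref{eq:expand} becomes the identity $P_t-\bar\phi=\eta(\phi(e-g)-\phi(u_i))$. The bound~\eqref{eq:incoming} holds with $\lambda$ in place of $\eta$. Thus, for non-increasing step-sizes,
\[
\E[P_t]\le(1-\eta_t)\E[P_{t-1}]+\frac{\eta_t^2\sigma_p^2}{(1-\alpha_t)\mu^2}\qquad\text{whenever}\quad\alpha_1\le\frac{n}{n+2\kappa-1}.
\]
This range contains that of Theorem~\ref{thm:main}. A condition of the same form is known for exact gradients~\cite{cr}.

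\paragraph{Convexity of the samples.}
Take $n=p=1$ and $\f_1(x,\rho)=\frac12(1+10\rho)x^2$, with $\rho$ a uniform sign. Then $\mu=1$, $L=11$ and $\sigma_p=0$, and the choice $\gamma=83$ gives the admissible step $\alpha_1=1/42$. For $x_0\ne0$ and $\alpha_0=\alpha_1$, we have $\E[C_1]=\frac{41^2+10^2}{42^2}C_0>C_0$, whereas Theorem~\ref{thm:main} would give $\E[C_1]\le\frac{84}{85}C_0$. The convention $\alpha_0=2/\gamma$ changes $C_0$ by less than $0.1\%$ and leads to the same contradiction. Convexity therefore cannot be omitted from~(A2).

\end{document}
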